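\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FILL}{\textsc{Fill}}
\newcommand{\RESTART}{\textsc{Restart}}

\begin{document}

\title{{\bfseries Short Proofs for Approximate Maximin Fair Division}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barman and Krishnamurthy (2017) showed how to divide indivisible goods among $n$ agents, in polynomial time, so that everyone receives a constant fraction of her \emph{maximin share}. The fraction is $\frac{2n}{3n-1}$ for nonnegative additive valuations, and $0.21$ for nonnegative, monotone, submodular valuations given by value oracles. We give short, self-contained proofs of both theorems.

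In the additive case we sort the goods, give each agent a threshold defined by a formula, and fill $n$ bags in a single pass. The proof uses neither envy graphs and majorization, as the original does, nor the instance reductions on which later simplifications rely.

In the submodular case we run round-robin, and start again whenever an agent would rather leave with a single good. One inequality shows that this achieves the fraction $\frac{n}{3n-2}>\frac13$. No maximin share is estimated and no continuous extension is used.
\end{abstract}

\section{Introduction}

The classical theory of fair division deals with resources that can be cut at will. With indivisible goods its guarantees break down, since two agents cannot both get a positive part of one good. Budish~\cite{budish} proposed a benchmark that takes indivisibility into account. An agent's \emph{maximin share} is the largest $\mu$ for which the goods can be split into $n$ bundles, each worth at least $\mu$ to her. Even under additive valuations it may be impossible to give all $n$ agents their maximin shares, but it is always possible to give them two thirds~\cite{kpw}.

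Barman and Krishnamurthy~\cite{bk} proved two main theorems on computing such allocations. The first gives the factor $\frac{2n}{3n-1}$ for additive valuations, and the second gives $0.21$ for monotone submodular valuations. Their algorithms are simple, but the analyses take work. The additive proof goes through envy graphs, the structure of a partial allocation, and a majorization argument. The submodular proof tracks a multilinear extension from round to round, invokes a bound of Vondr\'ak~\cite{vondrak}, and is wrapped in a search for the unknown shares.

Both theorems have since been reproved and strengthened. The aim of this paper is to remove steps that the later proofs still contain. We prove both theorems in full, including polynomial running time, and we use no outside result.

\subsection{Our Results and Techniques}

\noindent
{\bf Additive Valuations:} Theorem~\ref{thm:add} gives the factor $\frac{2n}{3n-1}$ for nonnegative additive valuations. After the usual sorting step, each bag starts with the best remaining good and is topped up with the worst remaining goods until somebody accepts it. The whole analysis is the invariant that \emph{two goods remain for every agent still waiting}. If it were about to fail, a waiting agent would have just rejected a bag with two or more goods. Every good used for topping up would then be worth less than half her threshold, so little value could have been wasted. The threshold is defined to make this impossible, and a pigeonhole count compares it with the maximin share.

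The simplest earlier proofs that we know are those of Garg, McGlaughlin and Taki~\cite{gmt}, stated for the factor $2/3$, and of Babaioff and Feige~\cite{bf}. They also sort the goods, and then treat three cases: removing an agent with one valuable good, removing an agent with goods $n$ and $n+1$, and filling bags. Each removal must be shown to preserve the maximin shares. The unknown shares are handled by renormalizing after the removals in~\cite{gmt}, and in~\cite{bf} by an auxiliary share that is separately shown to be feasible and computable. Our algorithm has one rule and fixed thresholds, and its proof never passes to a smaller instance.

\medskip
\noindent
{\bf Submodular Valuations:} Theorem~\ref{thm:sub} gives the factor $\frac{n}{3n-2}$ for nonnegative, monotone, submodular valuations on $m$ goods, with $O(nm^2)$ value queries. Suppose that greedy round-robin gives an agent value $p$, and that her best single good has value $h$. Adding up the marginal values of the goods she missed shows that her maximin share is at most $2p+h$. So the better of $p$ and $h$ is at least a third of her share, and she can choose between them \emph{without knowing that share}. If she prefers the good, she takes it and the others start again.

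The earlier polynomial-time proofs of the factor $1/3$ use local search on truncated valuations~\cite{ghodsi}, a bidding game~\cite{uf}, or a greedy rule analyzed through concave extensions~\cite{ckkm}. The last of these, for example, guesses the shares, scales and truncates the valuations accordingly, and must cope with wrong guesses. None of these steps is needed here.

\begin{remark}
The contribution is the proofs. Better factors are known for both valuation classes when $n$ is large, by considerably longer arguments.
\end{remark}

\noindent
{\bf Chores:} The appendix of~\cite{bk} gives the factor $\frac{4n-1}{3n}$ for additive chores. For completeness, Appendix~\ref{app:chores} contains a short proof of this as well. It combines the algorithm of Huang and Lu~\cite{hl} with Graham's scheduling argument~\cite{graham}, and we claim no new idea there.

\subsection{Related Work}

The sorting step is due to Bouveret and Lema\^{i}tre~\cite{bl}. Filling a bag from both ends of a sorted list is a bin-covering heuristic of Csirik et al.~\cite{csirik}. Hosseini, Searns and Segal-Halevi~\cite{hss} brought it to fair division under the name \emph{bidirectional bag-filling}. They find thresholds by simulation and binary search, and guarantee each agent her maximin share for $\lceil 3n/2\rceil$ bundles, which is a different benchmark. We keep their filling rule and supply different thresholds and a different analysis. Our Lemma~\ref{lem:count} obtains in one count the bound that would follow from iterating the two removals above, as in~\cite[Lemma~19]{bf}. It takes the place of majorization in~\cite{bk}. Hummel and Hetland~\cite{hh} maintain bounds on related sets of goods under cardinality constraints. For factors of $3/4$ and beyond, see~\cite{ghodsi,gt,agst}.

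Round-robin preceded by the removal of valuable goods was used by Amanatidis et al.~\cite{amns} for additive valuations, and in~\cite{bk} for submodular ones. Both compare a good with a numerical threshold, whereas we compare it with the outcome of round-robin itself. Charging a missed good to the preceding greedy choice goes back to Fisher, Nemhauser and Wolsey~\cite{fnw}. Charging of this kind is applied to round-robin in~\cite{abllr} and to online allocation in~\cite{chawla}. Ben Uziahu and Feige~\cite{uf} obtain the factor $10/27$, and the ratio $\frac{n}{3n-2}$ also arises from their bidding game. Feige and Fine~\cite{ff} give a randomized algorithm that, like ours, needs no estimates of the shares. Its proven factor is smaller, but it also achieves envy-freeness up to one good.

\section{Notation and Preliminaries}

The agents are $[n]=\{1,\ldots,n\}$ and the goods are $[m]$. Agent $i$ values a set $S\subseteq[m]$ at $v_i(S)$, with $v_i(\emptyset)=0$, and $v_i(g)$ stands for $v_i(\{g\})$. Values are nonnegative except in the appendix. An \emph{allocation} is a partition $(A_1,\ldots,A_n)$ of $[m]$ into possibly empty bundles.

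\begin{definition}[Maximin Share]
The maximin share of agent $i$ is $\mu_i:=\max\min_{j\in[n]}v_i(M_j)$, where the maximum ranges over partitions $(M_1,\ldots,M_n)$ of $[m]$. A partition attaining it is a \emph{maximin partition} for $i$.
\end{definition}

A valuation $f$ is \emph{additive} if $f(S)=\sum_{g\in S}f(g)$ for all $S$. Write $f_P(g):=f(P\cup\{g\})-f(P)$ for a marginal value. We call $f$ \emph{monotone} if all marginal values are nonnegative, and \emph{submodular} if $f_P(g)\le f_Q(g)$ whenever $Q\subseteq P$ and $g\notin P$. If $f$ is both, then adding the goods of $S$ to $P$ one at a time gives
\begin{equation}\label{eq:marg}
f(S)\ \le\ f(P\cup S)\ \le\ f(P)+\sum_{g\in S\setminus P}f_P(g).
\end{equation}

\section{Additive Valuations}

\begin{theorem}[Main Result for Additive Valuations]\label{thm:add}
For $n$ agents with nonnegative additive valuations, an allocation $(A_1,\ldots,A_n)$ with
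\[
v_i(A_i)\ \ge\ \frac{2n}{3n-1}\,\mu_i\qquad\text{for all } i\in[n]
\]
can be computed in polynomial time.
\end{theorem}

We first sort the goods. We then define thresholds, show that they can all be met, and show that they are large enough.

\subsection{The Reduction to Ordered Instances}

An instance is \emph{ordered} if $v_i(1)\ge v_i(2)\ge\cdots\ge v_i(m)$ for every agent $i$. Given additive valuations $v_i$, let $v_i'(g)$ be the $g$th largest of the numbers $v_i(1),\ldots,v_i(m)$. The additive valuations $v_i'$ form an ordered instance with the same maximin shares.

\begin{lemma}[\cite{bl}]\label{lem:order}
Any allocation $(A_1',\ldots,A_n')$ can be turned, in polynomial time, into an allocation $(A_1,\ldots,A_n)$ with $v_i(A_i)\ge v_i'(A_i')$ for all $i$.
\end{lemma}

\begin{proof}
For $g=1,\ldots,m$, let the agent $i$ with $g\in A_i'$ take her best remaining good under $v_i$. Only $g-1$ goods are gone, so the one she takes is worth at least $v_i'(g)$.
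\end{proof}

For the rest of this section the instance is ordered. Appending goods of value zero, we also assume that $m\ge 2n$.

\subsection{Bag-Filling Algorithm}

For $1\le a\le b\le n$, let $W_{a,b}:=\{a,\ldots,b\}\cup\{2n-b+1,\ldots,m\}$. The threshold of agent $i$ is
\begin{equation}\label{eq:tau}
\tau_i\ :=\ \min_{1\le a\le b\le n}\ \frac{v_i(W_{a,b})}{1+\frac32(b-a)}.
\end{equation}
She \emph{accepts} a bag $B$ if $v_i(B)\ge\tau_i$, and \emph{rejects} it otherwise. She is \emph{waiting} until she receives a bag.

\begin{algorithm}[H]
\caption{Bag filling with fixed thresholds, \FILL}
\begin{algorithmic}[1]
\FOR{$b=1$ to $n$}
\STATE Open the bag $B_b\leftarrow\{b\}$.
\STATE While all waiting agents reject $B_b$, add to it the unused good of largest index (a \emph{filler}).
\STATE Give $B_b$ to a waiting agent who accepts it.
\ENDFOR
\STATE Assign any leftover goods arbitrarily.
\end{algorithmic}
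\end{algorithm}

\begin{lemma}\label{lem:fill}
Every round $b$ of \FILL{} ends with an accepted bag, and uses fillers only from $\{2n-b+1,\ldots,m\}$. In particular, none of the goods $1,\ldots,n$ becomes a filler.
\end{lemma}

\begin{proof}
Suppose that round $b$ is the first to fail. Earlier rounds did not reach good $2n-b+1$, so this good is added to $B_b$, and all waiting agents still reject the bag. Stop at that moment and fix a waiting agent, with valuation $v$ and threshold $\tau$.

We have $v(b)+v(2n-b+1)\le v(B_b)<\tau$. As the instance is ordered, good $2n-b+1$ is worth less than $\tau/2$, and so is every earlier filler.

Let $a\le b$ be the first index with $v(a)<\tau$. Our agent accepts each of $\{1\},\ldots,\{a-1\}$, so the first $a-1$ bags received no filler. Hence $B_a,\ldots,B_b$ partition $W_{a,b}$. Each of $B_a,\ldots,B_{b-1}$ is worth less than $\frac32\tau$: either it is a single good, worth less than $\tau$, or she rejected it just before its last filler was added. Therefore $v(W_{a,b})<\frac32(b-a)\tau+\tau$, contradicting~\eqref{eq:tau}.
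\end{proof}

\subsection{A Counting Bound}

\begin{lemma}\label{lem:count}
For every agent $i$ and all $1\le a\le b\le n$, we have $v_i(W_{a,b})\ge(b-a+1)\,\mu_i$.
\end{lemma}

\begin{proof}
Let $s:=b-a+1$ and $K:=\{a,\ldots,2n-b\}$, so that $|K|=s+2(n-b)$. In a maximin partition for $i$, at least $n-(a-1)=s+(n-b)$ bundles avoid the goods $1,\ldots,a-1$. Among these, choose the $s$ bundles with the fewest goods from $K$.

Together the chosen bundles hold at most $s$ goods from $K$. Otherwise one of them holds at least two, hence so do at least $n-b$ unchosen bundles, and $|K|>s+2(n-b)$. Their goods from $K$ are thus worth at most $v_i(\{a,\ldots,b\})$, and their other goods lie in $\{2n-b+1,\ldots,m\}$. So their total value, which is at least $s\mu_i$, is at most $v_i(W_{a,b})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

By Lemma~\ref{lem:fill}, \FILL{} gives each agent $i$ value at least $\tau_i$. By Lemma~\ref{lem:count},
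\[
\tau_i\ \ge\ \min_{1\le s\le n}\frac{2s}{3s-1}\,\mu_i\ =\ \frac{2n}{3n-1}\,\mu_i .
\]
Lemma~\ref{lem:order} carries this guarantee back to the original instance. Each threshold is a minimum of at most $n^2$ explicit terms, and \FILL{} places each good once, so the running time is polynomial. \qed

\section{Submodular Valuations}

In this section the valuations are given by oracles that return $v_i(S)$ for any set $S$.

\subsection{Round-Robin with Restarts}

\begin{theorem}[Main Result for Submodular Valuations]\label{thm:sub}
For $n$ agents with nonnegative, monotone, submodular valuations on $m$ goods, \RESTART{} runs in polynomial time, makes $O(nm^2)$ value queries, and returns an allocation $(A_1,\ldots,A_n)$ with
\[
v_i(A_i)\ \ge\ \frac{n}{3n-2}\,\mu_i\ \ge\ \frac13\,\mu_i\qquad\text{for all } i\in[n].
\]
\end{theorem}

In \emph{round-robin} on a set $G$ of goods, the agents start with empty bundles and take turns in a fixed cyclic order until $G$ is exhausted. On her turn, an agent takes an available good of largest marginal value with respect to her current bundle.

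\begin{algorithm}[H]
\caption{Round-robin with restarts, \RESTART}
\begin{algorithmic}[1]
\STATE Set $N\leftarrow[n]$ and $G\leftarrow[m]$.
\STATE Run round-robin on $G$ among the agents of $N$, obtaining tentative bundles $(P_i)_{i\in N}$.
\STATE If $v_i(P_i)\ge v_i(g)$ for all $i\in N$ and $g\in G$, set $A_i\leftarrow P_i$ for all $i\in N$ and stop.
\STATE Otherwise, choose $i\in N$ whose best good $g\in G$ has $v_i(g)>v_i(P_i)$. Set $A_i\leftarrow\{g\}$, delete $i$ from $N$ and $g$ from $G$, and return to Step~2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rr}
Suppose that round-robin on $G$ among $k$ agents gives the bundle $P$ to an agent with a monotone submodular valuation $f$. Let $h:=\max_{g\in G}f(g)$, with $h:=0$ if $G$ is empty. Then any disjoint sets $M_1,\ldots,M_k\subseteq G$ satisfy
\[
\sum_{j=1}^k f(M_j)\ \le\ (2k-1)f(P)+(k-1)h .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:rr}}

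Let $d_r$ be the agent's gain from her $r$th pick, so that $\sum_r d_r=f(P)$. Her picks cut the sequence of goods taken by the others into blocks of at most $k-1$ goods. A good $g$ in the initial block has $f_P(g)\le f(g)\le h$. A good $g$ in the block after her $r$th pick was available at that pick, so its marginal value was then at most $d_r$, and submodularity gives $f_P(g)\le d_r$. Summing~\eqref{eq:marg} over the disjoint sets $M_j$, we obtain
\[
\sum_{j=1}^k f(M_j)\ \le\ kf(P)+\sum_{g\in G\setminus P}f_P(g)\ \le\ kf(P)+(k-1)\bigl(h+f(P)\bigr),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

A lone agent receives all of $G$ and passes the test in Step~3, by monotonicity. So the algorithm allocates all goods after at most $n$ runs of round-robin. Each run makes $O(m^2)$ queries, and the values of single goods take $nm$ more in total.

Fix an agent $i$ and consider the run after which $A_i$ is set. Let $k=|N|$ during this run, and let $h$ be as in Lemma~\ref{lem:rr} for $f=v_i$. Whether $A_i$ is set in Step~3 or in Step~4, we have $v_i(A_i)=\max\{v_i(P_i),h\}$. Only $n-k$ goods were deleted before this run, so $k$ bundles of her maximin partition lie inside $G$. Applying Lemma~\ref{lem:rr} to them gives
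\[
k\mu_i\ \le\ (2k-1)\,v_i(P_i)+(k-1)h\ \le\ (3k-2)\,v_i(A_i).
\]
Since $\frac{k}{3k-2}\ge\frac{n}{3n-2}$, the theorem follows. \qed

\section{Conclusions}

Both algorithms avoid searching for the maximin shares. The additive one reads its thresholds off the inequality that a failed run would produce. The submodular one has no thresholds at all, and only ever asks an agent which of two sets she prefers. It would be interesting to know whether a single filling rule with explicit thresholds can reach the factor $3/4$ for additive valuations with a comparably short proof.

\appendix

\section{Fair Division of Chores}\label{app:chores}

\begin{theorem}[Main Result for Chores]\label{thm:chores}
For $n$ agents with nonpositive additive valuations, an allocation with $v_i(A_i)\ge\frac{4n-1}{3n}\,\mu_i$ for all $i\in[n]$ can be computed in polynomial time.
\end{theorem}

\subsection{Bag-Filling Algorithm for Chores}

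We work with the costs $c_i:=-v_i$. Every bundle of a maximin partition for $i$ costs her at most $|\mu_i|$. The proof of Lemma~\ref{lem:order} does not depend on signs, so after reversing the indices we may assume $c_i(1)\ge\cdots\ge c_i(m)$ for all $i$. Append chores of cost zero so that $m>2n$. Let $\sigma_i$ be the largest of the numbers
\[
\frac{c_i([m])}{n},\qquad c_i(1),\qquad 3c_i(2n+1),\qquad
\min\bigl\{3c_i(r),\ c_i(2n+1-r)+c_i(r)\bigr\}\quad(n<r\le 2n).
\]

\begin{lemma}\label{lem:sigma}
For every agent $i$, we have $\sigma_i\le|\mu_i|$.
\end{lemma}

\begin{proof}
Take a maximin partition for $i$. Some bundle has at least average cost, some bundle contains chore $1$, and some bundle contains three chores of $[2n+1]$. This handles the first three numbers. Now let $n<r\le2n$. A bundle with three chores of $[r]$ costs at least $3c_i(r)$. If there is no such bundle, then at most $2n-r$ bundles contain exactly one chore of $[r]$. So one of the first $2n+1-r$ chores shares a bundle with another chore of $[r]$, and that bundle costs at least $c_i(2n+1-r)+c_i(r)$.
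\end{proof}

Agent $i$ now accepts a bag if it costs her at most $\tau_i:=\frac{4n-1}{3n}\sigma_i$. Note that $\tau_i\ge\sigma_i$. In round $b=1,\ldots,n$, open an empty bag $B_b$ and scan the unassigned chores by increasing index. Add a chore whenever some waiting agent accepts the enlarged bag. After the scan, give $B_b$ to a waiting agent who accepts it. All of this takes polynomial time.

\subsection{Proof of Theorem~\ref{thm:chores}}

By Lemma~\ref{lem:sigma}, it suffices to show that every chore is assigned. Suppose that chore $r$ is not, and let $c$, $\sigma$ and $\tau$ belong to the agent served last. She was waiting each time $r$ was skipped, so
\begin{equation}\label{eq:skip}
c\bigl(B_b\cap[r-1]\bigr)+c(r)\ >\ \tau\qquad\text{for all } b\in[n].
\end{equation}
If $3c(r)\le\sigma$, then summing~\eqref{eq:skip} gives $c([m])>n\tau-(n-1)c(r)\ge n\sigma$, which is impossible. Hence $3c(r)>\sigma$, and so $r\le2n$.

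Since $c(r)\le c(1)\le\tau$, inequality~\eqref{eq:skip} shows that every bag meets $[r-1]$. Thus $r>n$, and at least $2n-(r-1)$ bags contain exactly one chore of $[r-1]$. One of these chores has index at least $2n+1-r$, and~\eqref{eq:skip} for its bag gives $c(2n+1-r)+c(r)>\sigma$. Together with $3c(r)>\sigma$, this contradicts the definition of $\sigma$. \qed

\end{document}
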